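\documentclass[10pt, a4paper]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools, enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\posR}{\R_{\ge 0}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\sts}{\mathcal{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ages}{\mathcal{A}}
\newcommand{\Let}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}[1]{\boldsymbol{1}_{#1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{assumption}[equation]{Assumption}

\title[An Exact Worst-Case Excursion Bound]{An Exact Worst-Case Excursion Bound for Discrete-Time Stochastic Hybrid Systems}
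\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study adapted processes that make excursions from a safe set, and for which a nonnegative auxiliary process obeys a convex drift inequality up to random defects. The defects may occur in the middle of an excursion, are constrained in size only through their marginal laws, and need not be integrable. We compute the best uniform $L_1$ bound on a Lyapunov function that is valid for all such processes with given data started in the safe set. Its finiteness is necessary and sufficient for $L_1$-boundedness of the whole class. The bound of Chatterjee and Pal is the linear case, with defects only at exit times. We deduce an exact integral test for concave Foster--Lyapunov inequalities. Apart from one borderline case, we also find the optimal range of bounded moments under a constant negative drift with state-dependent or random $p$-th moment bounds on the jumps, which improves theorems of Ganguly and Chatterjee. Finally, we answer a question of Pemantle and Rosenthal about one-sided bounds on the jumps.
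\end{abstract}

\maketitle

\section{Introduction}

A controlled system driven by unbounded noise typically leaves any bounded safe set $K$ again and again. A natural stability requirement is then that $\sup_t\EE[V(X_t)]$ be finite, where $V$ measures the size of the state. Ergodic theory settles this for irreducible Markov chains \cite{MT09}. It is of little help when the dynamics depend on time or on the past, or when $K$ is not a small set.

Chatterjee and Pal \cite[Theorem 2.2]{CP09} gave a criterion that needs no irreducibility. Let $X$ be a Markov chain, and suppose that there are a function $\varphi\ge0$ and a positive sequence $\theta$ with the following properties.
\begin{enumerate}[label=(CP\arabic*), leftmargin=*]
\item From every initial state outside $K$, the process $\varphi(t,X_t)$ stopped on hitting $K$ is a supermartingale.
\item $V(x)\le\theta(t)\varphi(t,x)$ for all $(t,x)$, $C\Let\sum_t\theta(t)<\infty$, and $\delta\Let\sup_KV<\infty$.
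\item $\beta\Let\sup_{x\in K}\EE_x\bigl[\varphi(0,X_1)\indic{\{X_1\notin K\}}\bigr]<\infty$.
\end{enumerate}
Their theorem states that
\begin{equation}\label{e:CP}
\sup_t\EE_{x_0}[V(X_t)]\le C\beta+\delta+\varphi(0,x_0)\sup_t\theta(t).
\end{equation}

Two situations show the limits of these hypotheses. In the first, a disturbance of random intensity keeps acting while the system is being steered back to $K$. If the intensity is bounded only in the mean, it can overwhelm the drift at any distance from $K$, and the natural candidates for $\varphi$ violate (CP1). In the second, the system leaves $K$ by heavy-tailed jumps. Proposition~\ref{p:strict} exhibits a very simple $L_1$-bounded chain of this kind for which no choice of $K$, $\varphi$ and $\theta$ satisfies (CP1)--(CP3).

A parallel line of work imposes one-step conditions on $V(X_t)$ itself. Under a constant negative drift outside $K$, Hajek \cite{Haj82} treated jumps with exponential moments. Pemantle and Rosenthal \cite{PR99} showed that bounded conditional $p$-th moments of the jumps, $p>2$, give bounded moments of every order $r<p-1$; see \cite{KP20} for continuous-time results of this type. Unconditional bounds on the jumps were treated by Ganguly, Chatterjee, Lygeros and Koeppl \cite{GCLK11}. The strongest discrete-time results that we know for state-dependent and random bounds are those of Ganguly and Chatterjee \cite{GC22}.

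Our main result, Theorem~\ref{t:main}, relaxes (CP1), (CP2) and (CP3) together and gives the exact worst-case bound under the relaxed hypotheses. The supermartingale property is replaced by a convex drift inequality with defects. The linear comparison between $V$ and $\varphi$ is replaced by an arbitrary one, and the defects are allowed to have infinite mean. In \S\ref{s:hybrid} we recover \eqref{e:CP} and show that the extension is strict. In \S\ref{s:FL} we determine which concave functions of a Lyapunov function are kept $L_1$-bounded by a relaxed Foster--Lyapunov inequality of the kind introduced in \cite{DFMS04}. The use of such inequalities was proposed as future work in \cite[footnote 1]{CP09}.

In \S\ref{s:appl} we apply the theorem to processes with a constant negative drift. Let $p>2$, and let $\Xi_t$ be the centered conditional $p$-th moment of $V(X_{t+1})$. Under the drift and exit hypotheses of \cite{GC22}, the moments of order $r$ are uniformly bounded in the following ranges.
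\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Hypothesis & Earlier range (at most) & Theorem~\ref{t:moments}\\\hline
$\Xi_t\le c(1+V(X_t)^s)$ & $r<p-1-\frac{ps}{p-2}$, for $s<\frac p2-1$ \cite{GC22} & $r<p-1$, for $s<\frac p2$\\
$\sup_t\norm{\Xi_t}_\vartheta<\infty$, $\vartheta\ge1$ & $r<p-1-\frac p{2\vartheta}$ \cite{GC22} & $r<(p-1)\wedge\frac{p\vartheta}2$\\
$\sup_t\EE[\Xi_t]<\infty$ & $r<\frac p2-1$ \cite{GCLK11,GC22} & $r<\frac p2$
\end{tabular}
\end{center}
Each range of $r$ in the last column is optimal. For $s>p/2$ no moment need be bounded; we do not treat $s=p/2$. In \S\ref{s:onesided} we answer the open question of \cite[\S3]{PR99}, and find the exact threshold for the drift in it. Throughout, necessity and optimality refer to the class of all processes that satisfy the stated hypotheses. An individual process may behave better.

Several ingredients come from earlier work. Measuring time from the last visit to $K$ is the method of \cite{PR99,CP09}. The concavity of the backward flow of a concave drift is the key to \cite[Proposition 2.1]{DFMS04}, which supplies supermartingales as in (CP1) when there are no defects outside $K$. Concave envelopes are familiar value functions in gambling theory \cite{DS65}, and powers of $V$ are standard Lyapunov functions \cite{JR02}. Our extremal chains aim many rare exits at a single time, an idea taken from the counterexamples of \cite[\S3]{PR99}.

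\subsubsection*{Notations}
We write $\N\Let\{1,2,\ldots\}$, $\Nz\Let\N\cup\{0\}$ and $\posR\Let[0,\infty[$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $x^+\Let x\vee0$. The $k$-th iterate of a map $\psi$ is $\psi^k$, with $\psi^0$ the identity. The $L_m$ norm of a random variable is $\norm{\cdot}_m$. Relations between random variables hold almost surely.

\section{General results}\label{s:gen}

\subsection{The Exact $L_1$ Bound}
Let $(X_t)_{t\in\Nz}$ be a process with values in a measurable space $\sts$, adapted to a filtration $(\FF_t)_{t\in\Nz}$. Let $K\subset\sts$ be measurable, possibly empty, and let $V:\sts\to\posR$ be measurable. Define
\[
g_t\Let\max\{s\le t\mid X_s\in K\}\qquad\text{and}\qquad A_t\Let t-g_t-1,
\]
where $g_t\Let-1$ if $K$ has not been visited by time $t$. We call $A_t$ the \emph{age} of the current excursion. It equals $-1$ on $\{X_t\in K\}$, and $A_{t+1}=A_t+1$ on $\{X_{t+1}\notin K\}$.

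Our hypotheses involve the following \emph{data}:
\begin{itemize}[label=$\circ$, leftmargin=*]
\item a convex function $\psi:\posR\to\posR$ with $\psi(0)=0$, not identically zero;
\item a number $\delta\ge0$ and a function $h:\Nz\times\posR\to\posR$ with $h(\cdot,0)=0$, extended by $h(-1,\cdot)\Let0$;
\item a set of ages $\ages\subset\Nz$ containing $0$, and an $\posR$-valued random variable $\xi$.
\end{itemize}

\begin{assumption}\label{a:main}
There are an adapted $\posR$-valued process $(Y_t)_{t\in\Nz}$, with $Y_t=0$ on $\{X_t\in K\}$, and random variables $(B_t)_{t\in\N}$, called \emph{defects}, such that for all $t$:
\begin{enumerate}[label=(\roman*), leftmargin=*, widest=iii]
\item $0\le B_t\le Y_t$ and $\EE[Y_t-B_t\mid\FF_{t-1}]\le\psi(Y_{t-1})$;
\item $B_t=0$ unless $A_t\in\ages$, and $\EE[B_t\wedge v]\le\EE[\xi\wedge v]$ for every $v>0$;
\item $V(X_t)\le\delta+h(A_t,Y_t)$.\hfill$\diamondsuit$
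\end{enumerate}
\end{assumption}

The typical choice is $Y_t=\varphi(A_t,X_t)$ outside $K$. The inequality in (ii) holds whenever $B_t$ is stochastically dominated by $\xi$. If $\xi$ is a constant $\beta$, it says exactly that $\EE[B_t]\le\beta$.

For $f:\posR\to[0,\infty]$ with $f(0)=0$, define its \emph{envelope} by
\[
\hat f(b)\Let\sup\bigl\{\EE[f(Z)]\;\big|\;Z\ge0\text{ takes finitely many values},\ \EE[Z]\le b\bigr\}.
\]
This is the least nondecreasing concave majorant of $f$; see Lemma~\ref{l:env}. For $\lambda\ge0$ and $k\in\Nz$, let $u_k^\lambda$ be the envelope of
\[
w\longmapsto\sup_{a\in\ages}\bigl(h(a+k,\psi^k(w))-\lambda\bigr)^+,
\]
and put
\begin{equation}\label{e:Gamma}
\Gamma\Let\inf_{\lambda\ge0}\Bigl\{\lambda+\sum_{k=0}^\infty\EE\bigl[u_k^\lambda(\xi)\bigr]\Bigr\}\in[0,\infty].
\end{equation}
Thus $\Gamma$ is computed from the data alone, along the deterministic orbits of $\psi$.

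\begin{theorem}\label{t:main}
Fix data $(\psi,\delta,h,\ages,\xi)$ as above.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item Under Assumption~\ref{a:main}, for all $T\in\Nz$ and $\lambda\ge0$,
\begin{equation}\label{e:key}
\EE[V(X_T)]\le\delta+\lambda+\EE\bigl[u_T^\lambda(Y_0)\bigr]+\sum_{k=0}^{T-1}\EE\bigl[u_k^\lambda(\xi)\bigr].
\end{equation}
In particular, if $X_0\in K$, then
\[
\sup_{t\in\Nz}\EE[V(X_t)]\le\delta+\Gamma.
\]
If instead $Y_0\le y_0$ for a constant $y_0>0$ and $\Pm(\xi>0)>0$, the supremum is at most $\delta+\Gamma/\EE[1\wedge(\xi/y_0)]$.
\item For every $\Gamma'<\Gamma$ there are a time-homogeneous Markov chain on a finite state space, a set $K$ containing its initial state, and a function $V$, such that Assumption~\ref{a:main} holds and $\sup_t\EE[V(X_t)]\ge\delta+\Gamma'$. If $\Gamma=\infty$, there is such a chain on a countable state space with $\sup_t\EE[V(X_t)]=\infty$.
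\end{enumerate}
Consequently, $V(X_t)$ is $L_1$-bounded for every process that starts in $K$ and satisfies Assumption~\ref{a:main} if and only if $\Gamma<\infty$, and $\delta+\Gamma$ is the best possible bound.
\end{theorem}

The proof needs one lemma. Let $\mathcal U$ be the class of nondecreasing concave functions $u:\posR\to[0,\infty]$ with $u(0)=0$.

\begin{lemma}\label{l:env}
Let $f:\posR\to[0,\infty]$ satisfy $f(0)=0$.
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*, widest=iii]
\item $\hat f$ is the least majorant of $f$ in $\mathcal U$.
\item Every $u\in\mathcal U$ is subadditive and left-continuous, and satisfies the conditional Jensen inequality for nonnegative random variables. If $B\ge0$ and $\EE[B\wedge v]\le\EE[\xi\wedge v]$ for all $v>0$, then $\EE[u(B)]\le\EE[u(\xi)]$.
\item $\hat f\circ\psi\le\widehat{f\circ\psi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clearly $\hat f$ is nondecreasing, vanishes at $0$ and majorizes $f$. Concavity follows by mixing the laws of two competitors $Z$, and minimality follows from Jensen's inequality.

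(ii) The assertions hold for the functions $w\mapsto w\wedge v$. They pass to finite nonnegative linear combinations, and then to increasing limits of these. Every $u\in\mathcal U$ is such a limit. Indeed, if $u$ is finite, interpolate it linearly at the points of $2^{-n}\Nz\cap[0,n]$ and continue by the constant $u(n)$. Otherwise $u=\infty$ on $]0,\infty[$, and $u$ is the limit of $n(w\wedge1)$.

(iii) Let $w_\circ$ be the largest zero of $\psi$. By convexity, $\psi$ is an increasing bijection from $[w_\circ,\infty[$ onto $\posR$, and its inverse $\chi$ is increasing and concave. For $w\le w_\circ$ we have $\hat f(\psi(w))=0$. Let $w>w_\circ$, and let $Z\ge0$ be finitely valued with $\EE[Z]\le\psi(w)$. Then $\EE[\chi(Z)]\le\chi(\psi(w))=w$, so that
\[
\EE[f(Z)]=\EE\bigl[(f\circ\psi)(\chi(Z))\bigr]\le\widehat{f\circ\psi}(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\,{\rm(a)}]
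Fix $T$ and $\lambda$. Let $u_{n,k}$ be the envelope of $w\mapsto(h(n,\psi^k(w))-\lambda)^+$. By Lemma~\ref{l:env}(iii) and the definition of $u_k^\lambda$,
\begin{equation}\label{e:unk}
u_{n,k}\circ\psi\le u_{n,k+1},\qquad\text{and}\qquad u_{a+k,k}\le u_k^\lambda\quad\text{for }a\in\ages.
\end{equation}
For $0\le t\le T$ define
\[
U_t\Let u_{A_t+T-t,\,T-t}(Y_t).
\]
The first index is the age at time $T$ if $K$ is avoided at times $t+1,\ldots,T$.

Fix $1\le t\le T$, and put $k\Let T-t$ and $n\Let A_{t-1}+k+1$. The random index $n$ is $\FF_{t-1}$-measurable and takes finitely many values. On $\{X_t\notin K\}$ we have $n=A_t+k$, and on $\{X_t\in K\}$ we have $Y_t=B_t=0$. In both cases $U_t=u_{n,k}(Y_t)$. Since $B_t=0$ unless $A_t\in\ages$, subadditivity and \eqref{e:unk} give
\[
U_t\le u_{n,k}(Y_t-B_t)+u_k^\lambda(B_t).
\]
Apply Jensen's inequality on each event on which $n$ is constant, and then Assumption~\ref{a:main}(i) and \eqref{e:unk}:
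\[
\EE\bigl[u_{n,k}(Y_t-B_t)\,\big|\,\FF_{t-1}\bigr]\le u_{n,k}(\psi(Y_{t-1}))\le u_{n,k+1}(Y_{t-1})=U_{t-1}.
\]
By Lemma~\ref{l:env}(ii) we conclude that $\EE[U_t]\le\EE[U_{t-1}]+\EE[u_{T-t}^\lambda(\xi)]$.

Now $V(X_T)\le\delta+\lambda+U_T$ by Assumption~\ref{a:main}(iii). Also $U_0\le u_T^\lambda(Y_0)$, because either $Y_0=0$ or $A_0=0\in\ages$. Iterating the last inequality of the previous paragraph proves \eqref{e:key}, and with it the bound for $X_0\in K$.

For the final assertion, note that $u(\xi)\ge(1\wedge(\xi/y_0))\,u(y_0)$ for $u\in\mathcal U$. Hence $\EE[u_T^\lambda(Y_0)]\le\EE[u_T^\lambda(\xi)]/\EE[1\wedge(\xi/y_0)]$. The denominator is at most $1$, so the assertion follows from \eqref{e:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\,{\rm(b)}]
Call a finitely supported finite measure $\pi$ on $\Nz\times\ages\times{]0,\infty[}$ a \emph{plan} if
\begin{equation}\label{e:plan}
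\sum_{a,z}\pi(k,a,z)\,(z\wedge v)\le\EE[\xi\wedge v]\qquad\text{for all }k\in\Nz,\ v>0.
\end{equation}
The point $(k,a,z)$ stands for a defect of size $z$ that occurs at age $a$, and $k$ steps before a target time. Let $|\pi|$ be the total mass of $\pi$, and put
\[
R(\pi)\Let\sum_{k,a,z}\pi(k,a,z)\,h(a+k,\psi^k(z)),\qquad F(s)\Let\sup\{R(\pi)\mid\pi\text{ a plan},\ |\pi|\le s\}.
\]

\noindent\textsf{Step 1.} ($F(1)\ge\Gamma$.) We may assume that $F(1)<\infty$. The plans form a convex set containing $0$, so $F$ is concave and nondecreasing with $F(0)=0$. It is therefore finite, and has a supergradient $\lambda\ge0$ at $1$. Thus
\begin{equation}\label{e:lagrange}
R(\pi)-\lambda|\pi|\le F(1)-\lambda\qquad\text{for every plan }\pi.
\end{equation}
Fix $N\in\N$ and a finitely valued random variable $\xi'$ with $0\le\xi'\le\xi$. For each $k\le N$ and each value $b$ of $\xi'$, choose a finitely valued $Z_{k,b}\ge0$ with mean at most $b$. Let $\nu_k$ be the mixture of the laws of the $Z_{k,b}$ with weights $\Pm(\xi'=b)$. Jensen's inequality gives $\int(z\wedge v)\,\nu_k(\mathrm dz)\le\EE[\xi\wedge v]$.

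For each atom $z$ of $\nu_k$ choose $a(k,z)\in\ages$. Give the point $(k,a(k,z),z)$ the mass $\nu_k(\{z\})$ if $h(a(k,z)+k,\psi^k(z))>\lambda$, and no mass otherwise. This defines a plan, and \eqref{e:lagrange} reads
\[
\sum_{k=0}^N\int\bigl(h(a(k,z)+k,\psi^k(z))-\lambda\bigr)^+\nu_k(\mathrm dz)\le F(1)-\lambda.
\]
Taking the supremum over the $a(k,z)$ and then over the $Z_{k,b}$, we obtain $\sum_{k\le N}\EE[u_k^\lambda(\xi')]\le F(1)-\lambda$. Let $\xi'\uparrow\xi$, using left-continuity, and let $N\to\infty$. This gives $\Gamma\le F(1)$.

\smallskip
\noindent\textsf{Step 2.} (Realizing a plan.) Let $\pi$ be a plan with $|\pi|\le1$, and take $T\ge k+a+2$ for all $i=(k,a,z)$ in its support. The states of the chain are an initial state $o$, an absorbing state $\dagger$, and the pairs $(i,t)$ with $i$ in the support and $1\le t\le T$. From $o$ the chain moves to $(i,1)$ with probability $\pi(i)$, and to $\dagger$ with the remaining probability. It moves from $(i,t)$ to $(i,t+1)$ for $t<T$, and from $(i,T)$ to $\dagger$. For $i=(k,a,z)$ we specify the following.
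\begin{itemize}[label=$\circ$, leftmargin=*]
\item $K$ consists of $o$, $\dagger$ and the states $(i,t)$ with $t<T-k-a$.
\item $Y=\psi^{t-(T-k)}(z)$ at $(i,t)$ for $t\ge T-k$, and $Y=0$ elsewhere.
\item $B=z$ at $(i,T-k)$, and $B=0$ elsewhere.
\item $V=\delta+h(a+k,\psi^k(z))$ at $(i,T)$, and $V=\delta$ elsewhere.
\end{itemize}
The age is $a$ at $(i,T-k)$ and $a+k$ at $(i,T)$. So Assumption~\ref{a:main} holds: part (i) holds with equality, and the inequality in (ii) is \eqref{e:plan}. Moreover $\EE[V(X_T)]=\delta+R(\pi)$. With Step 1 this proves the first assertion.

If $\Gamma=\infty$, choose plans $\pi_n$, $n\in\N$, with $|\pi_n|\le1$ and $R(\pi_n)\ge4^n$. Join their chains at $o$, using the $n$-th with probability $2^{-n}$. Assumption~\ref{a:main} is preserved under such mixtures, and $\sup_t\EE[V(X_t)]\ge2^n$ for every $n$.
\end{proof}

\begin{remark}\label{r:late}
Let $\ages=\{0\}$ and let $\xi=\beta$ be constant. Then $\Gamma<\infty$ remains necessary among chains that satisfy the conditional bound $\EE[Y_{t+1}\mid\FF_t]\le\beta$ on $\{X_t\in K\}$, as in (CP3). To see this, postpone the choice of $i$ in Step 2. Let the chain run along a single string of states in $K$. At time $T-k-1$ let it leave the string for $(i,T-k)$, where $i=(k,0,z)$, with probability $\pi(i)/(2p_k)$. Here $p_k\ge1/2$ is the probability of not having left earlier. The conditional bound follows from \eqref{e:plan}, and $\EE[V(X_T)]=\delta+R(\pi)/2$. These chains can be mixed as before, from an extra initial state in $K$.\hfill$\vartriangleleft$
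\end{remark}

\subsection{Hybrid Processes and the Supermartingale Condition}\label{s:hybrid}
Suppose that (CP1)--(CP3) hold. Put $Y_t\Let\varphi(A_t,X_t)$ outside $K$ and $B_t\Let Y_t\indic{\{X_{t-1}\in K\}}$. By the Markov property at the start of the current excursion, Assumption~\ref{a:main} holds with
\[
\psi(w)=w,\qquad h(a,w)=\theta(a)w,\qquad\ages=\{0\},\qquad\xi=\beta.
\]
Here $u_k^\lambda(w)=\theta(k)w$ for every $\lambda$. So \eqref{e:key} with $\lambda=0$ gives \eqref{e:CP}, and $\Gamma=C\beta$. The same choices cover the hybrid processes of \cite[Theorem 2.9]{CP09}, whose transition kernel outside $K$ depends on the age.

If we keep the other data and take $\ages=\Nz$, then $\Gamma=\beta\sum_k\sup_{j\ge k}\theta(j)$. For nonincreasing $\theta$, therefore, the bound \eqref{e:CP} is unchanged when the supermartingale inequality is allowed to fail at every step, provided that the total defect at each time has mean at most $\beta$.

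The next result shows that Theorem~\ref{t:main} goes further than \eqref{e:CP} even for time-homogeneous chains without defects outside $K$.

\begin{proposition}\label{p:strict}
Let $\Pm(Z=2^{j+1})$ be proportional to $4^{-j}j^{-2}$, $j\in\N$. Let $X$ be the chain on $\Nz$ that moves from $x\ge1$ to $x-1$, and from $0$ to an independent copy of $Z$. Let $V(x)=x$. Then Theorem~\ref{t:main} gives $\sup_t\EE_0[V(X_t)]\le3\EE[Z^2]<\infty$, whereas no $K$, $\varphi$ and $\theta$ satisfy {\rm(CP1)--(CP3)}.
\end{proposition}

\begin{proof}
Take $K=\{0\}$, $Y_t=X_t^3$ and $B_t=Y_t\indic{\{X_{t-1}=0\}}$, with the data
\[
\psi(w)=\bigl((w^{1/3}-1)^+\bigr)^3,\quad\delta=0,\quad h(a,w)=w^{1/3},\quad\ages=\{0\},\quad\xi=Z^3.
\]
Note that $\EE[\xi]=\infty$. The function $h(k,\psi^k(w))=(w^{1/3}-k)^+$ has the nondecreasing concave majorants $w^{1/3}$ and, for $k\ge1$, $w/k^2$. Hence $\sum_ku_k^0(z^3)\le z(z+1)+z^3\sum_{k>z}k^{-2}\le3z^2$ for $z\in\N$. This proves the bound.

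Suppose now that (CP1)--(CP3) hold for some $K$, $\varphi$ and $\theta$. Then $K$ is finite. Put $i=0$ if $0\in K$, and $i=1$ otherwise. By (CP3) or (CP1), respectively, $\EE[\varphi(i,Z)\indic{\{Z\notin K\}}]<\infty$. For large $j$, the supermartingale property along the descent from $2^{j+1}$ gives
\[
\varphi(i,2^{j+1})\ge\varphi(i+k,2^{j+1}-k)\ge2^j/\theta(i+k),\qquad0\le k\le2^j.
\]
With $t_j\Let\sum_{2^{j-1}<k\le2^j}\theta(i+k)$, it follows that $\varphi(i,2^{j+1})\ge4^j/(2t_j)$. So both $\sum_jt_j$ and $\sum_jj^{-2}/t_j$ converge. The Cauchy--Schwarz inequality then gives $\sum_j1/j<\infty$, a contradiction.
\end{proof}

\subsection{Connection with Relaxed Foster--Lyapunov Inequalities}\label{s:FL}
Suppose that nonnegative adapted processes $Y$ and $D$ satisfy
\begin{equation}\label{e:drift}
\EE[Y_{t+1}\mid\FF_t]\le\psi(Y_t)+D_t\qquad\text{and}\qquad\EE[D_t]\le\beta,\qquad t\in\Nz.
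\end{equation}
Put $B_{t+1}\Let Y_{t+1}D_t/(\psi(Y_t)+D_t)$, with $0/0\Let0$. Then $\EE[B_{t+1}\mid\FF_t]\le D_t$ and $\EE[Y_{t+1}-B_{t+1}\mid\FF_t]\le\psi(Y_t)$. Thus parts (i) and (ii) of Assumption~\ref{a:main} hold with $K=\emptyset$, $\ages=\Nz$ and $\xi=\beta$. For $\psi(w)=w-\phi(w)$ with $\phi$ concave, the condition $\Gamma<\infty$ becomes an integral test.

\begin{theorem}\label{t:test}
Let $\phi,f:\posR\to\posR$ be concave and vanish at $0$. Suppose that $0<\phi(w)<w$ for $w>0$, and that $f$ is nondecreasing and unbounded. Let $\psi(w)\Let w-\phi(w)$, $\beta>0$, and
\[
I\Let\int_1^\infty\frac{f(w)}{w}\,\mathrm d\Bigl(\frac{w}{\phi(w)}\Bigr).
\]
If $I<\infty$, then every process satisfying \eqref{e:drift} obeys
\[
\sup_t\EE[f(Y_t)]\le f(1)\bigl(1+\EE[Y_0]\bigr)+4\beta\Bigl(\frac{f(1)}{\phi(1)}+I\Bigr).
\]
If $I=\infty$, there are a time-homogeneous Markov chain $X$ on a countable space, a set $K$ and a function $Y_t=W(X_t)$ of the state, vanishing on $K$, such that $X_0\in K$, \eqref{e:drift} holds with $D_t=\beta\indic{\{X_t\in K\}}$, and $\sup_t\EE[f(Y_t)]=\infty$.
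\end{theorem}

\begin{proof}
We use $h(a,w)=f(w)$ and $\delta=0$. On $[1,\infty[$ the function $\tau(w)\Let w/\phi(w)>1$ is continuous and nondecreasing, and $f(w)/w$ is nonincreasing. For $s>0$ let $w(s)\Let\inf\{w\ge1\mid\tau(w)\ge s\}$. Let $G(s)\Let f(w(s))/w(s)$, read as $0$ if $w(s)=\infty$. Then $G$ is nonincreasing, and a change of variables gives $\int_0^\infty G(s)\,\mathrm ds=f(1)/\phi(1)+I$. Put $w_k\Let w(1+k/2)$ and $\theta_k\Let G(1+k/2)$. Comparing the sum with the integral, we get
\begin{equation}\label{e:sumint}
2I\le\sum_{k\ge0}\theta_k\le2\bigl(f(1)/\phi(1)+I\bigr).
\end{equation}

Suppose that $I<\infty$. Take $\lambda=f(1)$ and $s_k\Let\sup_{w>0}(f(\psi^k(w))-\lambda)^+/w$. Then $u_k^\lambda(w)\le s_kw$ and $s_k\le f(1)=\theta_0$. Let $k\ge1$. The ratio defining $s_k$ vanishes for $w\le1$, and it is at most $\theta_k$ for $w\ge w_k$. For $1<w<w_k$ we have $\psi(w)\le kw/(k+2)$. Therefore
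\[
s_k\le\Bigl(\frac{k}{k+2}\,s_{k-1}\Bigr)\vee\theta_k.
\]
Since $(\theta_k)$ is nonincreasing, induction yields $(k+1)(k+2)s_k\le2\sum_{j\le k}(j+1)\theta_j$. Using $\sum_{k\ge j}\frac1{(k+1)(k+2)}=\frac1{j+1}$, we obtain $\sum_ks_k\le2\sum_j\theta_j$. The asserted bound follows from \eqref{e:key} and \eqref{e:sumint}.

Suppose that $I=\infty$, so that $\sum_k\theta_k=\infty$ and every $w_k$ is finite. Given $\lambda\ge0$, choose $w^*\ge\beta$ with $f(w^*)\ge2\lambda$. Let $k\ge1$ and $y\Let w_k\vee w^*$. On $[y,\infty[$ we have $\psi(w)\ge kw/(k+2)$. Since $(k/(k+2))^k\ge\mathrm e^{-2}$, it follows that $\psi^k(\mathrm e^2y)\ge y$. Test the envelope with a variable of mean $\beta$ that takes the values $0$ and $\mathrm e^2y$:
\[
u_k^\lambda(\beta)\ge\frac{\beta\,(f(y)-\lambda)}{\mathrm e^2y}\ge\frac{\beta}{2\mathrm e^2}\Bigl(\theta_k\wedge\frac{f(w^*)}{w^*}\Bigr).
\]
The sum over $k$ diverges, so $\Gamma=\infty$. As $h$ does not depend on the age, this holds for $\ages=\{0\}$ as well, and Remark~\ref{r:late} provides the chain.
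\end{proof}

\begin{remark}
If $\phi(w)=cw^\gamma$ for large $w$, with $0<\gamma<1$, the test reads $\int_1^\infty f(w)w^{-1-\gamma}\,\mathrm dw<\infty$. For unbounded $\phi$ and $f=\phi$ we have $I=\int\mathrm d\tau/\tau$, which is finite only if the drift is geometric. By contrast, $\EE[\phi(Y_t)]$ converges for an irreducible aperiodic chain whose drift is towards a petite set; see \cite[\S1]{DFMS04}. Theorem~\ref{t:test} measures what is lost without that structure.\hfill$\vartriangleleft$
\end{remark}

The following case of \eqref{e:key} drives the applications.

\begin{corollary}\label{c:power}
Let $q>1$ and $c>0$. Let $W$ and $D$ be nonnegative adapted processes with
\[
\EE[W_{t+1}^q\mid\FF_t]\le\bigl((W_t-c)^+\bigr)^q+D_t\qquad\text{and}\qquad\EE[D_t]\le\beta
\]
for all $t$. Then for all $t\in\Nz$ and $v>0$,
\[
\Pm(W_t\ge v)\le\frac{\EE[W_0^q]}{(v+ct)^q}+\sum_{k=0}^{t-1}\frac{\beta}{(v+ck)^q}\le\frac{\EE[W_0^q]+\beta}{v^q}+\frac{\beta}{c(q-1)v^{q-1}}.
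\]
\end{corollary}

\begin{proof}
The function $\psi(w)\Let((w^{1/q}-c)^+)^q$ has the nondecreasing derivative $((1-cw^{-1/q})^+)^{q-1}$, so it is convex, and \eqref{e:drift} holds for $Y=W^q$. Take $h(a,w)=\indic{\{w\ge v^q\}}$ and $\delta=0$. Then $h(a,\psi^k(w))=\indic{\{w\ge(v+ck)^q\}}$, so $u_k^0(w)\le w/(v+ck)^q$. Now apply \eqref{e:key} with $\lambda=0$.
\end{proof}

\section{Application to Systems with Negative Drift}\label{s:appl}

In this section the hypotheses concern only the one-step behavior of $W_t\Let V(X_t)$. In \S\ref{s:jumps} the size of the jumps may grow with the state and may have a random scale. In \S\ref{s:onesided} only the upward jumps are constrained. Both subsections use the inequality
\begin{equation}\label{e:taylor}
|1+u|^q\le1+qu+C_{q,\ell}\bigl(|u|^\ell+|u|^{q\vee\ell}\bigr),\qquad u\in\R,\ q>1,\ 1<\ell\le2.
\end{equation}
It follows from Taylor's formula for $|u|\le1/2$, and from a comparison of growth rates for $|u|>1/2$.

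\subsection{State-Dependent and Random Jump Sizes}\label{s:jumps}
Fix $p>1$, $m\in[p,\infty]$ and $\eta\in[0,1[$. Write $\mu_t\Let\EE[W_{t+1}\mid\FF_t]$.

\begin{assumption}\label{a:jumps}
We have $\EE[W_0^p]<\infty$, and there are $\alpha>0$ and a nonnegative adapted process $(\sigma_t)_{t\in\Nz}$ with $\sup_t\norm{\sigma_t}_m<\infty$ such that
\begin{enumerate}[label=(M\arabic*), leftmargin=*]
\item $\mu_t\le W_t-\alpha$ on $\{X_t\notin K\}$, for all $t$;
\item $\sup_t\EE\bigl[\mu_t^p\indic{\{X_t\in K\}}\bigr]<\infty$;
\item $\EE\bigl[|W_{t+1}-\mu_t|^p\,\big|\,\FF_t\bigr]\le\sigma_t^p(1+W_t)^{\eta p}$ for all $t$.\hfill$\diamondsuit$
\end{enumerate}
\end{assumption}

Theorem 2.2 of \cite{GC22} concerns the case $p>2$, $m=\infty$ and $s\Let\eta p<p/2-1$. Proposition 2.6 there concerns $p>2$, $\eta=0$ and $m=p\vartheta$. Both also require $V$ to be bounded on $K$. Define
\[
\bar p\Let p\wedge2,\qquad\kappa\Let1-\eta-\frac1{\bar p},\qquad\text{and, if }\kappa>0,\quad r^*\Let(p-1)\wedge(m\kappa).
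\]

\begin{theorem}\label{t:moments}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*, widest=iii]
\item If $\kappa>0$ and Assumption~\ref{a:jumps} holds, then $\sup_t\Pm(W_t\ge v)=O(v^{-r^*})$ as $v\to\infty$. In particular, $\sup_t\EE[W_t^r]<\infty$ for $0<r<r^*$.
\item If $\kappa>0$, there is a process satisfying Assumption~\ref{a:jumps} with $\sup_t\EE[W_t^{r^*}]=\infty$.
\item If $\kappa<0$, there is a process satisfying Assumption~\ref{a:jumps} with $\sigma_t\equiv1$ and $\sup_t\EE[W_t^r]=\infty$ for every $r>0$.
\end{enumerate}
The processes in {\rm(ii)} and {\rm(iii)} can be taken to be time-homogeneous Markov chains on countable spaces, with $W_0=0$ and with $V$ and $\mu_t$ bounded on $K$.
\end{theorem}

\begin{remark}
Consider the switched system $X_{t+1}=f_{\iota_t}(X_t)+G_{\iota_t}(X_t)\omega_{t+1}$ in $\R^d$, with a fixed initial state, finitely many modes and an arbitrary adapted switching signal $\iota$. Suppose that the $f_i$ are locally bounded, that $\norm{f_i(x)}\le\norm x-2\alpha$ for large $\norm x$, and that $\norm{G_i(x)}\le c(1+\norm x)^\eta$ with $\eta<1/2$. Let the $\omega_t$ be martingale differences with bounded conditional $p$-th moments, $p\ge2$. For $V=\norm\cdot$ we have $\mu_t^2\le(W_t-2\alpha)^2+c'(1+W_t)^{2\eta}\le(W_t-\alpha)^2$ outside a large ball. So Assumption~\ref{a:jumps} holds with $m=\infty$, and $\sup_t\EE[\norm{X_t}^r]<\infty$ for $0<r<p-1$.\hfill$\vartriangleleft$
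\end{remark}

For the counterexamples we need a chain that climbs quickly in spite of a negative drift. Given $\sigma>0$ and $y_1\ge2$, define the \emph{climbing chain} on $\posR$ as follows. From $y<2$ it moves to $y_1$. From $y\ge2$ it moves to $x(1+\zeta)$, where $x\Let y-1$, $\rho\Let1\wedge(\sigma x^{\eta-1})$, and
\begin{itemize}[label=$\circ$, leftmargin=*]
\item $\zeta=\pm\rho$ with probability $1/2$ each, if $p\ge2$;
\item $\zeta=\pm1$ with probability $\rho^p/2$ each and $\zeta=0$ otherwise, if $p<2$.
\end{itemize}
In both cases $\EE[\zeta]=0$, $\EE[\zeta^2]=\rho^{\bar p}$ and $\EE[|x\zeta|^p]\le\sigma^px^{\eta p}$. Thus the chain has drift $-1$ on $[2,\infty[$ and satisfies (M3) with $\sigma_t=\sigma$.

\begin{lemma}\label{l:climb}
Let $\kappa\ne0$. There are constants $y_1\ge2$ and $L>0$, depending only on $p$ and $\eta$, with the following property. Let $w>y_1$, and put $\sigma\Let Lw^\kappa$ if $\kappa>0$ and $\sigma\Let1$ if $\kappa<0$. Then the climbing chain started at $0$ reaches $[w,\infty[$ within $w/4$ steps with probability at least $1/2$.
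\end{lemma}

\begin{proof}
For $s\in{]0,2]}\setminus\{1\}$ and $|u|\le1$, Taylor's formula gives
\[
\sgn(s-1)\bigl((1+u)^s-1-su\bigr)\ge d_su^2,\qquad d_s\Let s|s-1|/8.
\]
Let $\nu\Let\bar p(1-\eta)=1+\bar p\kappa\in{]0,2]}\setminus\{1\}$. Put $c_1\Let2/d_{1/2}$, $c_2\Let2/d_\nu$, $L\Let(64c_2)^{1/\bar p}$, and
\[
H(y)\Let y/32-c_1\sqrt y+\sgn(\kappa)\,c_2\sigma^{-\bar p}y^\nu.
\]
We claim that $H$ increases in mean by at least $1$ in a step from any $y<w$. For $2\le y<w$,
\[
\EE\bigl[H(x(1+\zeta))\bigr]-H(x)\ge2\rho^{\bar p}\bigl(\sqrt x+\sigma^{-\bar p}x^\nu\bigr)\ge2,
\]
because $x\ge1$, and either $\rho=1$ or $\rho^{\bar p}=\sigma^{\bar p}x^{-\nu}$. If $\kappa>0$, then $c_2\sigma^{-\bar p}=w^{1-\nu}/64$. So for either sign of $\kappa$ we have $H'\le1/16$ on $]0,w]$, and $H(y)-H(x)\le1$. This proves the claim for $y\ge2$. For $y<2$,
\[
H(y_1)-H(y)\ge(y_1-2)/32-c_1\sqrt{y_1}-c_2y_1^\nu\indic{\{\kappa<0\}}.
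\]
Since $\nu<1$ when $\kappa<0$, this is at least $1$ for a large $y_1$ that does not depend on $w$.

Let $N$ be the hitting time of $[w,\infty[$. Up to time $N$ the chain stays in $[0,2w]$, where $H$ is bounded and $H\le w/16+2^\nu w/64\le w/8$. As $H(0)=0$, optional stopping gives $\EE[N]\le w/8$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:moments}]
(i) Let $q\Let r^*+1\in{]1,p]}$. We write $C$ for constants that do not depend on $t$. Put
\[
Q_t\Let1\vee\bigl(\mu_t\indic{\{X_t\in K\}}\bigr)\qquad\text{and}\qquad M\Let(W_t-\alpha)\vee Q_t.
\]
Then $M\ge1\vee\mu_t$ and $1+W_t\le(2+\alpha)M$. Moreover $0\le W_{t+1}\le M(1+u)$, where $u\Let(W_{t+1}-\mu_t)/M$ has conditional mean zero. For $\bar p\le\ell\le p$, (M3) gives
\[
\EE\bigl[|u|^\ell\,\big|\,\FF_t\bigr]\le C(\sigma_tM^{\eta-1})^\ell\le CM^{-1}(\sigma_tM^{-\kappa})^\ell.
\]
Hence, by \eqref{e:taylor}, there is a constant $C_0$ such that
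\[
\EE[W_{t+1}^q\mid\FF_t]\le M^q+\sum_{\ell\in\{\bar p,\,q\vee\bar p\}}C_0M^{q-1}(\sigma_tM^{-\kappa})^\ell.
\]
Consider one term of the sum. If $C_0(\sigma_tM^{-\kappa})^\ell\le\alpha/4$, the term is at most $\alpha M^{q-1}/4$. Otherwise $1\le M\le C\sigma_t^{1/\kappa}$. The term is monotone in $M$, so its values at the two ends of this interval bound it by $C(\sigma_t^\ell+\sigma_t^{r^*/\kappa})$. Finally,
\[
M^q+\tfrac\alpha2M^{q-1}\le(M+\tfrac\alpha2)^q\le\bigl((W_t-\tfrac\alpha2)^+\bigr)^q+(Q_t+\tfrac\alpha2)^q.
\]
Thus the drift inequality of Corollary~\ref{c:power} holds with $c=\alpha/2$ and
\[
D_t\Let(Q_t+\tfrac\alpha2)^q+C\bigl(1+\sigma_t^p+\sigma_t^{r^*/\kappa}\bigr).
\]
Since $q\le p\le m$ and $r^*/\kappa\le m$, we have $\sup_t\EE[D_t]<\infty$. The corollary gives (i).

\smallskip
In the remaining constructions $W_0=0$, $\alpha=1$, and $K$ is the set of states where $W<2$. We say that $W$ \emph{rests} at time $t$ if $W_{t+1}=(W_t-1)^+$, and it rests unless we specify otherwise. There are only countably many finite histories, including the labels drawn at time $0$. Taking the history as the state therefore gives a time-homogeneous chain on a countable space.

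(ii) Fix $j_0\in\N$ with $2^{j_0+2}>y_1$. For $n\ge j_0$ let $T\Let2^{n+1}$, and consider the disjoint blocks
\[
I_j\Let\{t\mid T-2^{j+1}\le t<T-2^j\},\qquad j_0\le j\le n.
\]
Let $E_j$ be the event that $W$ first reaches $[2^{j+2},\infty[$ by a step taken at a time in $I_j$, and rests from then on. On $E_j$ we have $W_T\ge2^j$. We shall arrange that the $E_j$ are disjoint and that $\Pm(E_j)\ge\frac\eps22^{-jr^*}$, where $\eps>0$ and the bounds in Assumption~\ref{a:jumps} do not depend on $n$. Then $\EE[W_T^{r^*}]\ge\eps(n-j_0)/2$. Drawing $n=j_0+4^i$ with probability $2^{-i}$, $i\in\N$, at time $0$ proves (ii).

\smallskip
\noindent\textsf{Case 1.} ($r^*=p-1$.) This is a dyadic form of the second example in \cite[\S3]{PR99}. Choose $\eps$ with $\eps\sum_{j\ge0}2^{-j(p-1)}\le1/2$. At a time in $I_j$, if $W$ has not yet jumped, let it jump from $0$ to $2^{j+2}$ with probability $\eps2^{-jp}$. The probability that a jump ever occurs is at most $1/2$, so $\Pm(E_j)\ge\frac\eps22^{-j(p-1)}$. At these steps $\EE[W_{t+1}^p\mid\FF_t]=4^p\eps$. Hence $\mu_t\le4$ on $K$, and (M3) holds with $\sigma_t\equiv8$.

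\smallskip
\noindent\textsf{Case 2.} ($r^*=m\kappa$, so that $m<\infty$.) Let $\eps\Let1-2^{-r^*}$. At time $0$ draw the label $j\in\{j_0,\ldots,n\}$ with probability $\eps2^{-jr^*}$, and no label with the remaining probability. Given the label $j$, run the chain of Lemma~\ref{l:climb} with $w=2^{j+2}$ during $I_j$, until it reaches $[w,\infty[$. The block has $w/4$ elements, so $\Pm(E_j)\ge\frac\eps22^{-jr^*}$. Put $\sigma_t\Let L2^{(j+2)\kappa}$ if the label is $j$ and $t\in I_j$, and $\sigma_t\Let0$ otherwise. Then (M3) holds, and $\mu_t\le y_1$ on $K$. Each time lies in at most one block, so $\EE[\sigma_t^m]\le(4^\kappa L)^m$.

\smallskip
(iii) With $j_0$ as above, draw a label $j\ge j_0$ with probability proportional to $j^{-2}$. From time $0$ run the chain of Lemma~\ref{l:climb} with $w=2^{j+2}$, until it reaches $[w,\infty[$. Then $\Pm(W_{2^j}\ge2^j)\ge cj^{-2}$ for some $c>0$, and $\EE[W_{2^j}^r]\to\infty$ for every $r>0$.
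\end{proof}

\subsection{One-Sided Bounds on the Jumps}\label{s:onesided}
Pemantle and Rosenthal showed that their theorem fails if the moment condition is imposed only on the positive parts of the increments. They asked whether it remains true for nonnegative processes with a sufficiently strong drift \cite[\S3]{PR99}. We are not aware of an earlier answer. Write $\Delta_t\Let W_{t+1}-W_t$.

\begin{theorem}\label{t:onesided}
Let $p>1$, $\alpha,b>0$ and $J\ge0$. Suppose that $W$ is nonnegative and adapted, that $W_0\le J$, and that for all $t$
\[
\EE[\Delta_t\mid\FF_t]\le-\alpha\quad\text{on }\{W_t>J\},\qquad\EE\bigl[(\Delta_t^+)^p\,\big|\,\FF_t\bigr]\le b^p.
\]
If $0<r<(p-1)\wedge(\alpha/b)$, then $\sup_t\EE[W_t^r]$ is bounded by a finite constant that depends only on $p,\alpha,b,J$ and $r$. If $J\ge\alpha$, there is such a process with $\sup_t\EE[W_t^r]=\infty$ for $r=(p-1)\wedge(\alpha/b)$.
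\end{theorem}

The answer to the question is therefore affirmative. The full range $r<p-1$ is retained when $\alpha\ge(p-1)b$, and this threshold cannot be lowered in general.

\begin{proof}
Choose $q$ with $r<q-1<(p-1)\wedge(\alpha/b)$. Put $\ell\Let q\wedge2$ and $\eps\Let\alpha-(q-1)b>0$. Suppose that $x\Let W_t>J$. If $\Delta_t\le0$, then $W_{t+1}^q\le x^{q-1}(x+\Delta_t)$, because $0\le W_{t+1}\le x$. If $\Delta_t>0$, we use \eqref{e:taylor}. In both cases
\[
W_{t+1}^q\le x^q+x^{q-1}\bigl(\Delta_t+(q-1)\Delta_t^+\bigr)+C\bigl(x^{q-\ell}(\Delta_t^+)^\ell+(\Delta_t^+)^q\bigr).
\]
Take conditional expectations. Since $0\le q-\ell<q-1$, we obtain
\begin{align*}
\EE[W_{t+1}^q\mid\FF_t]&\le x^q-\eps x^{q-1}+C\bigl(b^\ell x^{q-\ell}+b^q\bigr)\\
&\le x^q-\tfrac\eps2x^{q-1}+C'\le\bigl((x-\tfrac{\eps}{2q})^+\bigr)^q+C'.
\end{align*}
On $\{W_t\le J\}$ the left-hand side is at most $(J+b)^q$. Corollary~\ref{c:power} gives a tail bound of order $v^{1-q}$, uniformly in $t$. Integrating it proves the first assertion.

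For $r=p-1$, multiply by $\alpha$ the integer-valued process obtained from Case 1 of the proof of Theorem~\ref{t:moments}(ii). Its drift is $-\alpha$ whenever it is positive. The bound on $\Delta_t^+$ holds once the constant in the jump probabilities is at most $(b/(4\alpha))^p$.

For $r=\alpha/b$ we rescale the third example of \cite[\S3]{PR99}. Let $W$ be the chain on $b\Nz$, started at $0$, that moves from $x\le\alpha$ to $x+b$. From $x>\alpha$ it moves to $0$ with probability $(\alpha+b)/(x+b)$, and to $x+b$ otherwise. Its drift above $\alpha$ is $-\alpha$, and $\Delta_t^+\le b$. An excursion from $0$ reaches $nb$ with probability of order $n^{-1-\alpha/b}$. Hence the chain is positive recurrent, and its invariant law gives $nb$ a mass of that order. This law has an infinite moment of order $\alpha/b$. The ergodic theorem, applied to the truncations of $x^{\alpha/b}$, shows that $\sup_t\EE[W_t^{\alpha/b}]=\infty$.
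\end{proof}

\end{document}
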